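\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\PRA}{\mathbb{P}_{\mathrm{RA}}}
\newcommand{\ppoly}{p_{\mathrm{poly}}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{\bf Smooth and Polynomial Converse Barrier Certificates for\\ Stochastic Reach-Avoid Verification on Unbounded Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xue and Ong recently proved that a stochastic discrete-time system with continuous dynamics and open safe and target sets has a bounded barrier certificate whenever its reach-avoid probability strictly exceeds a threshold on a compact initial set. Continuous and polynomial certificates have since been obtained on bounded domains for uniformly absolutely continuous transitions. We show that the original assumptions already give a smooth, compactly supported certificate. They also give a polynomial certificate, bounded above, if the one-step increase of $\omega(|x|)$ has a uniformly bounded exponential moment for a regular concave gauge $\omega$ with $\int_1^\infty\omega(t)t^{-2}dt=\infty$. The safe set and the disturbance may both be unbounded. For every such gauge with a finite integral, the polynomial converse is false. For linear systems with nondegenerate Gaussian noise, a bounded nonempty target and a bounded unsafe set, polynomials certify every threshold below the true worst-case probability if and only if the system matrix is power-bounded.
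\end{abstract}

\section{Introduction}
A reach-avoid specification asks a stochastic system to enter a target set before it leaves a safe set, with at least a given probability. A barrier certificate proves such a specification through inequalities that involve one step of the dynamics \cite{prajna,xue2021}. In computations the certificate is usually a polynomial, found by sum-of-squares (SOS) programming.

Converse theorems tell us whether this search can succeed. Xue \cite{xue2026} proved one for a single initial state, and Xue and Ong \cite{xueong} extended it to compact initial sets. Their certificate is a discounted value function, which may be discontinuous. Xue \cite{xuecont} then obtained continuous and polynomial certificates, and a complete SOS hierarchy, under three further assumptions: the safe set is bounded, its one-step successors lie in a compact set, and the transition laws are uniformly absolutely continuous.

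These assumptions exclude many standard models. Additive Gaussian noise violates the second. Moving among bounded obstacles in free space violates the first. The planar example of \cite{xueong}, which has a scalar disturbance, violates the third. The first two assumptions are the harder ones to remove. Without them, the certificate inequalities involve the values of a polynomial on an unbounded set, where the Weierstrass theorem gives no control.

In this paper, we remove absolute continuity altogether and replace the two boundedness assumptions by a sharp growth condition. The main tool is an increasing sequence of polynomial weights $W_N$. Their expected growth in one step is close to one, uniformly in the degree, so the discount factor compensates for it. Their limit still grows fast enough for weighted polynomial approximation on $\R^n$. Subtracting a small multiple of $W_N$ then absorbs both the approximation error and the difference between nonnegativity and SOS representability.

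All results assume continuous dynamics, open safe and target sets and a compact initial set. The existence results also keep the strict probability margin of \cite{xueong}. Our contributions are as follows.
\begin{enumerate}
\item With no further assumption, the certificate in the main theorem of \cite{xueong} can be chosen smooth and compactly supported, with the same discount factor (Theorem~\ref{thm:smooth}). For polynomial dynamics and sets, a truncated SOS program is complete for every disturbance law (Corollary~\ref{cor:trunc}).
\item A polynomial certificate exists under the growth condition \eqref{eq:growth} for any gauge $\omega$ with $\int_1^\infty\omega(t)t^{-2}dt=\infty$ (Theorem~\ref{thm:poly}). The divergence of this integral is necessary (Theorem~\ref{thm:noise}).
\item An SOS program with no truncation and no denominators is complete if the dynamics are a linear contraction plus a polynomial term that is bounded on the safe set outside the target, with coefficients that satisfy a corresponding moment condition (Theorem~\ref{thm:sos}).
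\item For linear systems with nondegenerate Gaussian noise, polynomial certificates are complete if the system matrix is power-bounded. Otherwise they are incomplete for \emph{every} bounded nonempty target and bounded unsafe set (Theorem~\ref{thm:linear}). Thus they are complete for the random walk and incomplete for the double integrator.
\end{enumerate}

\subsection*{Related Work}
Complete certificates without a restriction to polynomials are known for almost-sure reachability \cite{majumdar} and have been developed for $\omega$-regular properties \cite{abate}. A polynomial converse for stochastic differential equations, under regularity assumptions, is given in \cite{xuesde}. Kordabad et al.\ \cite{kordabad} showed that polynomial drift functions can fail to exist for almost-sure reachability, and they classified linear systems for that problem by their Jordan structure. Their certificates are undiscounted and qualitative, and their classification differs from ours. For example, it excludes random walks in dimension three or more, for which the discounted polynomial certificates studied here are complete.

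\smallskip
\noindent\textbf{From Compact to Unbounded Domains.} The closest results are \cite{xueong,xuecont}. We take the discounted value function from \cite{xue2026,xueong}. The idea of creating slack by subtracting a constant is used in \cite{xuecont}, and our weights play the role of that constant. The analytic tools are classical. The logarithmic integral, its role in Bernstein's approximation problem and in Krein's indeterminacy criterion, and products with prescribed zeros are treated in \cite{koosis,schbook}. Lemma~\ref{lem:pert} adapts Lasserre's perturbation Positivstellensatz \cite{lasserre} to our weights, and Example~\ref{ex:cube} rests on an identity of Berg \cite{berg}. What we add is the construction of weights that are compatible with the dynamics in every degree, and the matching obstructions.

\smallskip
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\B_R=\{|x|\le R\}$ and $v^\pm=\max\{\pm v,0\}$. For an open set $U$, $C_c(U)$ consists of the continuous functions on $\R^n$ with compact support in $U$. The cone of SOS polynomials is $\Sigma[x]$, and $\Q(g_1,\dots,g_k)=\Sigma[x]+\sum_i g_i\Sigma[x]$.

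\section{Preliminaries}
This section fixes the model, recalls the converse theorem of \cite{xueong}, and states the growth condition and the two results on positive polynomials that we use.

\subsection{Stochastic Systems}
We study the system
\[
x_{k+1}=f(x_k,\theta_k),\qquad x_k\in\R^n,
\]
where the $\theta_k$ are i.i.d.\ with values in $\Theta\subseteq\R^d$. Its transition operator is $Pv(x)=\E[v(f(x,\theta))]$. Let $\X$ be the safe set, $\X_r\subseteq\X$ the target, and $\K=\X\setminus\X_r$. Let $\tau$ be the first $k$ such that $x_k\in\X_r$ and $x_0,\dots,x_k\in\X$, with $\tau=\infty$ if there is none. For $\gamma\in(0,1)$, put
\[
\PRA(x)=\mathbb{P}_x(\tau<\infty),\qquad V_\gamma(x)=\E_x[\gamma^\tau].
\]
Both functions equal $1$ on $\X_r$ and $0$ outside $\X$. On $\K$, the Markov property gives $\PRA=P\,\PRA$ and $V_\gamma=\gamma PV_\gamma$. Moreover, $V_\gamma\uparrow\PRA$ as $\gamma\uparrow1$.

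\subsection{Uniform Reach-Avoid Verification}
Let $\epsilon\in(0,1)$ be the threshold. The hypotheses of \cite{xueong} are the following.

\begin{assumption}\label{ass}
(1) $f$ is continuous in $x$ and measurable in $\theta$. (2) $\X$ and $\X_r$ are open. (3) The initial set $\X_0\subseteq\K$ is nonempty and compact. (4) $\PRA>\epsilon$ on $\X_0$.
\end{assumption}

Items (1)--(3) are in force throughout. The barrier-like condition is
\begin{equation}\label{eq:bc}
\begin{cases}
v\ge\epsilon&\text{on }\X_0,\\
v\le\gamma Pv&\text{on }\K,\\
v\le1&\text{on }\X_r,\\
v\le0&\text{on }\R^n\setminus\X.
\end{cases}
\end{equation}
Call $\gamma\in(0,1)$ \emph{admissible} if $V_\gamma>\epsilon$ on $\X_0$.

\begin{theorem}[{\cite[Lemma 4 and Theorem 2]{xueong}}]\label{thm:old}
Under Assumption~\ref{ass}, every $\gamma$ sufficiently close to one is admissible, and then $v=V_\gamma$ satisfies \eqref{eq:bc}.
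\end{theorem}

A \emph{certificate} is a Borel function $v:\R^n\to\R$ that is bounded above, has $P|v|<\infty$ on $\K$, and satisfies \eqref{eq:bc}. In \cite{xueong}, $v$ is required to be bounded on $\X$. For polynomials the two requirements agree when $\X$ is bounded. When $\R^n\setminus\X$ is bounded, a two-sided bound would leave only constant polynomials. The one-sided bound is enough for soundness.

\begin{lemma}\label{lem:sound}
If $v$ is a certificate, then $v^+$ is a bounded certificate and $v^+\le V_\gamma\le\PRA$.
\end{lemma}
\begin{proof}
On $\K$, both $v$ and $0$ are at most $\gamma Pv^+$, so $v^+$ satisfies \eqref{eq:bc}. The function $v^+-V_\gamma$ is nonpositive outside $\K$ and at most $\gamma P(v^+-V_\gamma)$ on $\K$. Hence the finite number $s=\sup(v^+-V_\gamma)^+$ satisfies $s\le\gamma s$, and $s=0$.
\end{proof}

Let $p_*=\inf_{\X_0}\PRA$. Let $\ppoly$ be the supremum of the thresholds $\epsilon$ for which a polynomial certificate exists for some $\gamma\in(0,1)$, with $\sup\emptyset=0$. Lemma~\ref{lem:sound} gives $\ppoly\le p_*$. Polynomial certificates are \emph{complete} if equality holds.

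\subsection{Growth Conditions and Positive Polynomials}
A \emph{gauge} is a function $\omega\in C^1[0,\infty)$ with $\omega(0)=0$ such that $\omega'$ is positive and nonincreasing, and $t\omega'(t)$ is nondecreasing and unbounded. A gauge is concave and subadditive, and $\omega(t)/\log t\to\infty$. We call it \emph{divergent} if
\[
\int_1^\infty\frac{\omega(t)}{t^2}\,dt=\infty.
\]
The gauge $\omega(t)=t$ is divergent, and $(1+t)^s-1$ with $0<s<1$ is not. For $s>0$, the gauge with $\omega'(t)=(\log(e^s+t))^{-s}$ is divergent exactly when $s\le1$.

The \emph{growth condition} for $\omega$ is
\begin{equation}\label{eq:growth}
\sup_{x\in\K}\E\Big[\exp\big(a\,[\omega(|f(x,\theta)|)-\omega(|x|)]\big)\Big]<\infty\quad\text{for some }a>0.
\end{equation}
It restricts only outward motion. It holds with $\omega(t)=t$ if $|f(x,\theta)|\le|x|+c(\theta)$ on $\K$ and $c(\theta)$ has a finite exponential moment. In particular, it holds if $f(\K,\Theta)$ is bounded, as in \cite{xuecont}.

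By \emph{polynomial data} we mean, as in the SOS programs of \cite{xueong}, that $f(\cdot,\theta)$ is a polynomial map whose degree is bounded independently of $\theta$, and that
\[
\X_0=\{h_0\le0\},\qquad\X=\{h<0\},\qquad\X_r=\{g<0\}
\]
for polynomials $h_0,h,g$.

We use two known results. In both, $\Q=\Q(g_1,\dots,g_k)$ and $S=\{g_1\ge0,\dots,g_k\ge0\}$.
\begin{itemize}
\item[(F1)] (Putinar \cite{putinar}.) If some set $\{g_i\ge0\}$ is compact, then every polynomial that is strictly positive on $S$ belongs to $\Q$.
\item[(F2)] (Nussbaum \cite{nussbaum} and Lasserre \cite{lasserre}; see \cite[Theorem 14.25]{schbook}.) Let $L$ be a linear functional on $\R[x]$ that is nonnegative on $\Q$ and satisfies $\sum_{j\ge1}L(|x|^{2j})^{-1/(2j)}=\infty$. Then $L$ is integration against a unique positive measure on $\R^n$, and this measure is supported on $S$. The case $k=0$, $S=\R^n$, is included.
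\end{itemize}
The hypothesis in (F2) implies the usual coordinatewise Carleman condition, because $L(x_i^{2j})\le L(|x|^{2j})$.

\section{Necessity of Smooth and Polynomial Certificates}
We first approximate $V_\gamma$ from below by continuous functions that satisfy the one-step inequality exactly. We then construct the weights and use them to pass to polynomials and to sums of squares.

\subsection{Compactly Supported Certificates}
\begin{lemma}\label{lem:cc}
For every $\gamma\in(0,1)$ there are $u_j\in C_c(\X)$ with $0\le u_j\uparrow V_\gamma$ and $u_j\le\gamma Pu_j$ on $\R^n\setminus\X_r$.
\end{lemma}
\begin{proof}
Choose $\psi_j\in C_c(\X_r)$ and $\chi_j\in C_c(\X)$ with $0\le\psi_j\uparrow1_{\X_r}$ and $0\le\chi_j\uparrow1_\X$. For $[0,1]$-valued $u$, define
\[
T_ju=\max\{\psi_j,\ \gamma\chi_jPu\},
\]
and let $u_j=T_j^{\,j}0$ be the $j$-th iterate of the zero function. By dominated convergence, $P$ preserves bounded continuous functions, so $u_j\in C_c(\X)$. Each $T_j$ preserves order, $T_j0\ge0$, and $T_j\le T_{j+1}$. Therefore
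\[
u_j\le T_ju_j\le u_{j+1}.
\]
Outside $\X_r$, the first inequality gives $u_j\le\gamma Pu_j$. The comparison in the proof of Lemma~\ref{lem:sound} then gives $u_j\le V_\gamma$.

Let $u=\lim u_j$. By monotone convergence, the second inequality gives $u=1$ on $\X_r$ and $u\ge\gamma Pu$ on $\K$. Hence $\sup(V_\gamma-u)\le\gamma\sup(V_\gamma-u)$, and $u=V_\gamma$.
\end{proof}

In particular, $\PRA$ is a supremum of continuous functions. So $p_*$ is attained, and item (4) of Assumption~\ref{ass} says that $\epsilon<p_*$. If $\gamma$ is admissible, the increasing open sets $\{u_j>\epsilon\}$ cover $\X_0$. By compactness, some $u=u_j$ satisfies
\begin{equation}\label{eq:u}
u\in C_c(\X),\qquad0\le u\le1,\qquad\min_{\X_0}u>\epsilon,\qquad u\le\gamma Pu\ \text{ on }\R^n\setminus\X_r.
\end{equation}

\begin{theorem}[Necessity of Smooth Certificates]\label{thm:smooth}
Under Assumption~\ref{ass}, for every admissible $\gamma$ there is a $C^\infty$ certificate $v:\R^n\to[0,1]$ with compact support in $\X$.
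\end{theorem}
\begin{proof}
Take $u$ as in \eqref{eq:u} and $\delta>0$ with $u>\epsilon+\delta$ on $\X_0$. Put $\eta=(1-\gamma)\delta/4$. Mollification gives a smooth $\tilde u$ with $|\tilde u-u|\le\eta$ on $\R^n$, and a smooth $\rho:\R\to\R$ with $s^+\le\rho(s)\le(s+\eta)^+$. Then $v=\rho(\tilde u-\gamma\delta-2\eta)$ satisfies
\[
(u-\delta)^+\le v\le(u-\gamma\delta)^+.
\]
This gives the range, the support, and all of \eqref{eq:bc} except its second line. On $\K$ we have $\gamma Pv\ge\gamma(Pu-\delta)\ge u-\gamma\delta$ and $\gamma Pv\ge0$. Hence $\gamma Pv\ge v$.
\end{proof}

\begin{remark}\label{rem:w}
The alternative condition of \cite{xue2021} replaces the second line of \eqref{eq:bc} by $v\le Pv$ and $v\le Pw-w$ on $\K$, with $w$ bounded. As in \cite[Corollary 1]{xueong}, it holds for the $v$ of Theorem~\ref{thm:smooth} and $w=\gamma v/(1-\gamma)$. So this condition also has smooth, compactly supported solutions.
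\end{remark}

For polynomial data, compact support leads to an SOS program that needs no growth or moment condition. Let $0<R<R'$ with $\X_0\subseteq\B_R$, and put $b_R=R^2-|x|^2$. Define
\[
\Theta'=\{\theta:f(\B_R,\theta)\subseteq\B_{R'}\},\qquad P'p(x)=\E[1_{\Theta'}(\theta)\,p(f(x,\theta))].
\]
The coefficients of $f(\cdot,\theta)$ are bounded on $\Theta'$, so $P'$ maps polynomials to polynomials. Consider the constraints
\begin{equation}\label{eq:trunc}
\begin{gathered}
p-\epsilon\in\Q(-h_0),\qquad\gamma P'p-p\in\Q(-h,g,b_R),\\
1-p\in\Q(b_{R'}),\qquad-p\in\Q(h,b_{R'})\cap\Q(-b_R,b_{R'}).
\end{gathered}
\end{equation}

\begin{corollary}\label{cor:trunc}
Let the data be polynomial. If $p$ solves \eqref{eq:trunc}, then $1_{\B_{R'}}p^+$ is a certificate. Under Assumption~\ref{ass}, for every admissible $\gamma$ there are $R,R'$ for which \eqref{eq:trunc} is feasible.
\end{corollary}
\begin{proof}
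The function $v=1_{\B_{R'}}p^+$ takes values in $[0,1]$, is at least $\epsilon$ on $\X_0$, and vanishes outside $\X\cap\B_R$. If $x\in\K$ and $v(x)>0$, then $v(x)=p(x)\le\gamma P'p(x)\le\gamma Pv(x)$. So $v$ is a certificate.

For feasibility, take $u$ as in \eqref{eq:u}, $\delta>0$ with $u>\epsilon+2\delta$ on $\X_0$, and $\eta=(1-\gamma)\delta/4$. Choose $R$ such that $u=0$ for $|x|\ge R$. Then choose $R'$ such that $\mathbb{P}(\Theta')\ge1-\eta$, and a polynomial $p$ with $|p-(u-\delta)|\le\eta$ on $\B_{R'}$. We have $p>\epsilon$ on $\X_0$ and $p<u$ on $\B_{R'}$. On $\B_R\setminus\X_r$,
\[
\gamma P'p-p\ge\gamma(Pu-\delta-2\eta)-(u-\delta+\eta)\ge\eta.
\]
Thus (F1) applies to every constraint in \eqref{eq:trunc}.
\end{proof}

The certificate in Corollary~\ref{cor:trunc} is only piecewise polynomial, and the program uses truncated moments of the disturbance. We now ask when \eqref{eq:bc} itself has a polynomial solution.

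\subsection{Existence of Polynomial Weights}
Fix a divergent gauge $\omega$ and $\kappa>0$. Put $\nu(t)=t\omega'(t)$ and $r_j=\min\{t:\kappa\nu(t)\ge j\}>0$ for $j\ge1$. Define
\begin{equation}\label{eq:W}
\varphi_N(t)=\prod_{j=1}^N\Big(1+\frac{t^2}{r_j^2}\Big),\qquad W_N(x)=\int_{|\xi|=1}\varphi_N(\langle x,\xi\rangle)\,d\xi,
\end{equation}
where $d\xi$ is the uniform probability measure on the unit sphere.

\begin{lemma}\label{lem:W}
The polynomials \eqref{eq:W} have the following properties.
\begin{enumerate}
\item[(a)] $\sum_j1/r_j=\infty$.
\item[(b)] $1\le W_N\le W_{N+1}$, and $W_N=1+\sum_{k=1}^Nc_{N,k}|x|^{2k}$ with $c_{N,k}\ge(nr_k^2)^{-k}$.
\item[(c)] $W_N(y)\le W_N(x)\exp\big(6\kappa[\omega(|y|)-\omega(|x|)]^+\big)$ for all $x,y$. The same holds for $\varphi_N$ on $\R$.
\item[(d)] For every $u\in C_c(\R^n)$ and $\eta>0$, there are a polynomial $p$ and an $N$ with $|p-u|\le\eta W_N$ on $\R^n$.
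\end{enumerate}
\end{lemma}
\begin{proof}
(a) The number of indices with $r_j\le r$ is $\lfloor\kappa\nu(r)\rfloor$. Hence
\[
\sum_j\frac1{r_j}=\int_0^\infty\frac{\lfloor\kappa\nu(r)\rfloor}{r^2}\,dr\ge\kappa\int_1^\infty\frac{\omega'(r)}r\,dr-1.
\]
By Tonelli's theorem, the last integral equals $\int_1^\infty\omega(t)t^{-2}dt-\omega(1)=\infty$.

(b) Clearly $1\le\varphi_N\le\varphi_{N+1}$. The coefficient of $t^{2k}$ in $\varphi_N$ is at least $(r_1\cdots r_k)^{-2}\ge r_k^{-2k}$. Also, $\int\langle x,\xi\rangle^{2k}d\xi=|x|^{2k}\int\xi_1^{2k}d\xi$, and $\int\xi_1^{2k}d\xi\ge n^{-k}$ by Jensen's inequality.

(c) Since $\nu$ is nondecreasing and $\nu(t)/t$ is nonincreasing, $\nu(ts)\le(1+s)\nu(t)$ for all $s,t>0$. For $t>0$ we obtain
\begin{align*}
\frac{t\varphi_N'(t)}{\varphi_N(t)}
&=\sum_{j\le N}\frac{2t^2}{t^2+r_j^2}
=\sum_{j\le N}\int_{r_j}^\infty\frac{4t^2r\,dr}{(t^2+r^2)^2}
\le\kappa\int_0^\infty\frac{4s\,\nu(ts)}{(1+s^2)^2}\,ds\\
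&\le(2+\pi)\kappa\nu(t)\le6\kappa\nu(t).
\end{align*}
Write $W_N(x)=F_N(|x|)$ with $F_N(t)=\int\varphi_N(t|\xi_1|)d\xi$. Since $\nu(t|\xi_1|)\le\nu(t)$, we also have $tF_N'(t)\le6\kappa\nu(t)F_N(t)$. Thus the logarithmic derivatives of $\varphi_N$ and $F_N$ lie between $0$ and $6\kappa\omega'$ on $(0,\infty)$. Integration gives (c).

(d) By (b) and (c), $W=\lim W_N$ is finite and continuous, and it grows faster than every polynomial. We claim that $\{p/W:p\in\R[x]\}$ is dense in the space of continuous functions vanishing at infinity. Otherwise a nonzero finite signed measure $\mu=\mu^+-\mu^-$ annihilates this subspace. The positive measures $W^{-1}\mu^\pm$ then have the same moments, and (b) gives
\[
\int|x|^{2k}W^{-1}d\mu^\pm\le|\mu|(\R^n)\,(nr_k^2)^k.
\]
By (a) and (F2), these two measures are equal. So $\mu=0$, a contradiction.

Choose $p$ with $|p-u|\le\eta W/2$, and $N_0\ge1$ with $2N_0>\deg p$. Outside some ball, $|p-u|=|p|\le\eta W_{N_0}\le\eta W_N$ for all $N\ge N_0$. On that ball, Dini's theorem gives $W\le2W_N$ for all large $N$.
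\end{proof}

The same weights turn nonnegative polynomials into members of a quadratic module. Lasserre \cite{lasserre} proved this for the weights $1+\sum_i\sum_{k=1}^Nx_i^{2k}/(2k)!$.

\begin{lemma}\label{lem:pert}
Let the polynomial $p$ be nonnegative on $\{g_1\ge0,\dots,g_k\ge0\}$, and let $\delta>0$. Then $p+\delta W_N\in\Q(g_1,\dots,g_k)$ for all sufficiently large $N$.
\end{lemma}
\begin{proof}
Write $\Q$ for the module, and suppose that the claim fails for infinitely many $N$ with $2N\ge\deg p$. For each such $N$, separation gives a nonzero linear functional $L_N$ on the polynomials of degree at most $2N$ that is nonnegative on those in $\Q$ and has $L_N(p+\delta W_N)\le0$.

By Lemma~\ref{lem:W}(b), $W_N$ is a combination of all $x^{2\alpha}$, $|\alpha|\le N$, with positive coefficients. If $L_N(W_N)=0$, the Cauchy--Schwarz inequality would force $L_N=0$. We may therefore assume $L_N(W_N)=1$. Then
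\[
L_N(p)\le-\delta,\qquad L_N(1)\le1,\qquad L_N(|x|^{2j})\le(nr_j^2)^j\quad(1\le j\le N).
\]
Also, $L_N(x^\alpha)^2\le L_N(1)L_N(x^{2\alpha})\le L_N(|x|^{2|\alpha|})$ for $|\alpha|\le N$. A diagonal subsequence thus converges on every monomial to a functional $L$ on $\R[x]$. This functional is nonnegative on $\Q$ and satisfies the three displayed bounds. By Lemma~\ref{lem:W}(a) and (F2), it is integration against a measure on a set where $p\ge0$. This contradicts $L(p)\le-\delta$.
\end{proof}

\subsection{Necessity of Polynomial Barrier-Like Conditions}
\begin{lemma}\label{lem:transfer}
Let $\gamma$ be admissible and $\K'\subseteq\R^n\setminus\X_r$. Suppose that
\begin{equation}\label{eq:drift}
\gamma PW_N\le\tfrac{1+\gamma}2W_N\quad\text{on }\K'\text{ for all }N.
\end{equation}
Then some polynomial $v$ satisfies $v>\epsilon$ on $\X_0$, $v\le1_\X$ on $\R^n$, and $v\le\gamma Pv$ on $\K'$.
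\end{lemma}
\begin{proof}
Take $u$ as in \eqref{eq:u}. Since $W_N(x)\le e^{6\kappa\omega(|x|)}$, there is a $\delta>0$ such that $u-2\delta W_N>\epsilon$ on $\X_0$ for all $N$. Apply Lemma~\ref{lem:W}(d) with $\eta=(1-\gamma)\delta/4$, and set
\[
v=p-\delta W_N.
\]
Then $u-2\delta W_N\le v\le u\le1_\X$. On $\K'$, \eqref{eq:drift} gives $P|v|<\infty$ and
\begin{align*}
\gamma Pv-v&\ge(\gamma Pu-u)-\eta(\gamma PW_N+W_N)+\delta(W_N-\gamma PW_N)\\
&\ge\big(-2\eta+\tfrac{1-\gamma}2\delta\big)W_N=0.\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Necessity of Polynomial Certificates]\label{thm:poly}
Suppose that Assumption~\ref{ass} holds and that \eqref{eq:growth} holds for a divergent gauge. Then for every admissible $\gamma$ there is a polynomial $v$, with $v\le1$ on $\R^n$, that satisfies \eqref{eq:bc}. In particular, $\ppoly=p_*$.
\end{theorem}
\begin{proof}
Put $\Delta(x,\theta)=[\omega(|f(x,\theta)|)-\omega(|x|)]^+$. By \eqref{eq:growth}, $M=\sup_{x\in\K}\E[e^{a\Delta}]$ is finite. If $6\kappa\le a$, Lemma~\ref{lem:W}(c) and Jensen's inequality give
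\[
PW_N\le\E[e^{6\kappa\Delta}]\,W_N\le M^{6\kappa/a}W_N\quad\text{on }\K\text{ for all }N.
\]
For small $\kappa$, \eqref{eq:drift} therefore holds with $\K'=\K$, and Lemma~\ref{lem:transfer} gives $v$. By Theorem~\ref{thm:old}, this applies to every $\epsilon\in(0,p_*)$.
\end{proof}

For an SOS program we need an algebraic proof of \eqref{eq:drift}. The following structure provides one.

\begin{assumption}\label{ass:sos}
The data are polynomial and $f(x,\theta)=A(\theta)x+G(\theta)m(x)$. Here $m$ is a vector of polynomials with $|m|\le1$ on $\K$, the matrices $A(\theta)$ and $G(\theta)$ are measurable, $\|A(\theta)\|\le1$, and $\E[e^{a\omega(\|G(\theta)\|)}]<\infty$ for some $a>0$ and some divergent gauge $\omega$.
\end{assumption}

All moments of $G$ are then finite, so $P$ maps polynomials to polynomials. Consider
\begin{equation}\label{eq:sos}
v-\epsilon\in\Q(-h_0),\qquad\gamma Pv-v\in\Q(-h,g,1-|m|^2),\qquad1-v\in\Sigma[x],\qquad-v\in\Q(h).
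\end{equation}
For fixed $\gamma$ and fixed degrees, this is a semidefinite program. Each of its solutions is a polynomial certificate.

\begin{theorem}[Completeness of the SOS Program]\label{thm:sos}
Under Assumptions~\ref{ass} and~\ref{ass:sos}, \eqref{eq:sos} is feasible for every admissible $\gamma$.
\end{theorem}
\begin{proof}
Put $\Q_m=\Q(1-|m|^2)$. We first show that, for small $\kappa$,
\begin{equation}\label{eq:sosdrift}
D_N:=\tfrac{1+\gamma}2W_N-\gamma PW_N\in\Q_m\quad\text{for all }N.
\end{equation}
We use the fact that the mean of an integrable random vector with values in a finite-dimensional convex set lies in that set, whether or not the set is closed. (Otherwise a separating hyperplane contains the vector almost surely, and one concludes by induction on the dimension.)

Let $c>0$ and $\Gamma=e^{6\kappa\omega(c)}$. By Lemma~\ref{lem:W}(c) and subadditivity, the univariate polynomials $\sigma_\pm(s)=\Gamma\varphi_N(s)-\varphi_N(s\pm c)$ are nonnegative, and hence SOS. Linear interpolation at $s\pm c$, with the Hermite--Genocchi form of the remainder, gives the polynomial identity
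\begin{equation}\label{eq:strip}
\Gamma\varphi_N(s)-\varphi_N(s+z)=\frac{c+z}{2c}\,\sigma_+(s)+\frac{c-z}{2c}\,\sigma_-(s)+(c^2-z^2)\,\sigma_0(s,z),
\end{equation}
where
\[
\sigma_0(s,z)=\iint_{t_1,t_2\ge0,\ t_1+t_2\le1}\varphi_N''\big(s+z+t_1(c-z)-t_2(c+z)\big)\,dt_1\,dt_2.
\]
The polynomial $\varphi_N''$ is even with nonnegative coefficients, so $\sigma_0$ is SOS. Moreover, $2c(c\pm z)=(c\pm z)^2+(c^2-z^2)$. Thus the left side of \eqref{eq:strip} lies in $\Q(c^2-z^2)$. (This is an elementary case of Marshall's strip theorem \cite{marshall}.)

Fix $\theta$ and a unit vector $\xi$, and substitute
\[
c=1+\|G(\theta)\|,\qquad s=\langle A(\theta)x,\xi\rangle,\qquad z=\langle G(\theta)m(x),\xi\rangle.
\]
Then $c^2-z^2=c^2(1-|m|^2)+(c^2|m|^2-z^2)$ lies in $\Q_m$, because the last term is a positive semidefinite quadratic form in $m$. Averaging \eqref{eq:strip} over $\xi$ gives
\[
\Gamma(\theta)W_N(A(\theta)x)-W_N(f(x,\theta))\in\Q_m.
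\]
Since $|x|^2-|A(\theta)x|^2$ is SOS, so is each $|x|^{2k}-|A(\theta)x|^{2k}$, and hence so is $W_N(x)-W_N(A(\theta)x)$. It follows that $\Gamma(\theta)W_N-W_N(f(\cdot,\theta))\in\Q_m$. The degrees of these polynomials are bounded independently of $\theta$, so averaging gives $\E[\Gamma]W_N-PW_N\in\Q_m$ whenever $6\kappa\le a$. By dominated convergence, $\E[\Gamma]\to1$ as $\kappa\to0$. Choosing $\kappa$ with $\gamma\E[\Gamma]\le(1+\gamma)/2$ proves \eqref{eq:sosdrift}.

In particular, \eqref{eq:drift} holds on $\K'=\{h\le0,\ g\ge0,\ |m|\le1\}$. Let $v_0$ be given by Lemma~\ref{lem:transfer}. Choose $\delta>0$ such that $v_N:=v_0-\delta W_N>\epsilon$ on $\X_0$ for all $N$. By (F1), each $v_N$ satisfies the first constraint in \eqref{eq:sos}. For the other three, write
\begin{align*}
\gamma Pv_N-v_N&=\big[(\gamma Pv_0-v_0)+\tfrac{1-\gamma}2\delta W_N\big]+\delta D_N,\\
1-v_N&=(1-v_0)+\delta W_N,\\
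-v_N&=-v_0+\delta W_N.
\end{align*}
The polynomials $\gamma Pv_0-v_0$, $1-v_0$ and $-v_0$ are nonnegative on $\K'$, $\R^n$ and $\{h\ge0\}$, respectively. By Lemma~\ref{lem:pert} and \eqref{eq:sosdrift}, all three constraints hold for large $N$.
\end{proof}

\begin{remark}\label{rem:quad}
Suppose that the data are polynomial and $\{h\le0\}$ is compact. Take $A=0$, and let $m$ be a vector of monomials scaled so that $|m|<1$ on $\{h\le0\}$. By (F1), the generator $1-|m|^2$ can then be dropped from \eqref{eq:sos}. Assumption~\ref{ass:sos} reduces to a moment condition on the coefficients of $f(\cdot,\theta)$. It holds with $\omega(t)=t$ if $\theta$ is Gaussian and $f$ is a polynomial of degree at most two in $\theta$, whatever its degree in $x$.
\end{remark}

\section{Sharpness of the Growth Condition}
This section shows that polynomial certificates can be incomplete because of the disturbance or because of the dynamics. In both cases the system reaches distant states often enough that the values of a polynomial there control its values near the target. The next lemma, a form of Krein's classical argument \cite{koosis,schbook}, makes this precise.

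\begin{lemma}\label{lem:krein}
Let $\Omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\int_1^\infty\Omega(t)t^{-2}dt<\infty$. Let $\xi$ be a unit vector, $T\ge2R>0$, and
\[
Z=\{y+t\xi:\ y\perp\xi,\ |y|\le R,\ |t|\ge T\}.
\]
There is a constant $C$ such that every polynomial $q$, of any degree, satisfies
\[
\int_{\B_R}|q|\,dx\le C\int_Z|q(x)|\,e^{-\Omega(|\langle x,\xi\rangle|)}\,dx.
\]
\end{lemma}
\begin{proof}
First let $q\ne0$ be univariate, and put $F(z)=q(2Tz/(1+z^2))$ on the unit disc. Its boundary values are $F(e^{i\alpha})=q(T/\cos\alpha)$. The function $(1+z^2)^{\deg q}F(z)$ is a polynomial, so the logarithm of its modulus is at most its Poisson integral. The function $\log|1+z^2|$ equals its Poisson integral. Hence
\[
\log|F(z)|\le\int_0^{2\pi}\log|q(T/\cos\alpha)|\,d\varpi_z(\alpha),
\]
where $\varpi_z$ is the Poisson probability measure at $z$. Every $s\in[-R,R]$ equals $2Tz/(1+z^2)$ for some $z\in[-\frac13,\frac13]$, and for such $z$ we have $d\varpi_z\le d\alpha/\pi$.

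Put $k(\alpha)=|\sin\alpha|\,e^{-\Omega(T/|\cos\alpha|)}\le1$. The number $I=\frac1\pi\int_0^{2\pi}\log(1/k)\,d\alpha$ is finite, because
\[
\int_0^{2\pi}\Omega(T/|\cos\alpha|)\,d\alpha=4\int_1^\infty\frac{\Omega(Tt)}{t\sqrt{t^2-1}}\,dt<\infty.
\]
Write $\log|q|=\log(|q|k)+\log(1/k)$, apply Jensen's inequality to the first term, and substitute $t=T/\cos\alpha$. This gives
\[
\sup_{|s|\le R}|q(s)|\le\frac{e^I}\pi\int_0^{2\pi}|q(T/\cos\alpha)|\,k(\alpha)\,d\alpha\le\frac{2e^I}{\pi T}\int_{|t|\ge T}|q(t)|\,e^{-\Omega(|t|)}\,dt.
\]
In dimension $n$, apply this bound to $t\mapsto q(y+t\xi)$ and integrate over $y\perp\xi$, $|y|\le R$.
\end{proof}

\subsection{Bounded Safe Sets with Additive Disturbances}
\begin{theorem}\label{thm:noise}
Let $\omega$ be a gauge, $\X$ bounded and $\X_r$ nonempty. Let $f(x,\theta)=F(x)+\theta$, where $F$ is continuous and $\theta$ has a density $\varrho$ with
\[
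c_1e^{-a_1\omega(|\theta|)}\le\varrho(\theta)\le c_2e^{-a_2\omega(|\theta|)}\quad\text{on }\R^n
\]
for positive constants $a_1,a_2,c_1,c_2$. Then \eqref{eq:growth} holds for $\omega$, and $\ppoly=p_*$ if and only if $\omega$ is divergent.
\end{theorem}
\begin{proof}
The map $F$ is bounded on $\K$, $\omega$ is subadditive, and $\omega(t)/\log t\to\infty$. So \eqref{eq:growth} holds with $a=a_2/2$. If $\omega$ is divergent, Theorem~\ref{thm:poly} applies.

Suppose that $\omega$ is not divergent. Let $x_0\in\X_0$ satisfy $\PRA(x_0)=p_*$. Since $\varrho>0$ and $\X_r$ is open and nonempty, $p_*>0$. Apply Lemma~\ref{lem:krein} with $\X\subseteq\B_R$, $T=2R$, $\Omega=a_1\omega$ and any $\xi$. The density of $f(x_0,\theta)$ is at most $c_2$. By subadditivity, on $Z$ it is at least a positive constant times $e^{-\Omega(|\langle x,\xi\rangle|)}$.

A polynomial certificate $v$ is nonpositive outside $\B_R$, and so $|v|=v^-$ on $Z$. Therefore
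\[
Pv^+(x_0)\le c_2\int_{\B_R}|v|\,dx\le C\,Pv^-(x_0),
\]
with $C>1$ independent of $v$ and $\gamma$. By Lemma~\ref{lem:sound}, $Pv^+(x_0)\le P\,\PRA(x_0)=p_*$. Hence
\[
\epsilon\le v(x_0)\le\gamma\big(Pv^+(x_0)-Pv^-(x_0)\big)\le(1-1/C)\,p_*.\qedhere
\]
\end{proof}

Together, Theorems~\ref{thm:poly} and~\ref{thm:noise} show that the growth condition for a gauge guarantees the polynomial converse if and only if that gauge is divergent.

\subsection{Linear Systems with Gaussian Disturbances}
A matrix $A$ is \emph{power-bounded} if $\sup_k\|A^k\|<\infty$.

\begin{theorem}[Dichotomy for Linear Systems]\label{thm:linear}
Let $f(x,\theta)=Ax+\theta$, where $\theta$ is Gaussian with any mean and a positive definite covariance matrix.
\begin{enumerate}
\item[(a)] If $A$ is power-bounded, then $\ppoly=p_*$. If in addition the data are polynomial and $\epsilon<p_*$, then \eqref{eq:sos} with $m=1$ is feasible for every admissible $\gamma$.
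\item[(b)] If $A$ is not power-bounded, $\X_r$ is nonempty and bounded, and $\R^n\setminus\X$ is bounded (possibly empty), then $\ppoly<p_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By the real Jordan form, a linear change of coordinates gives $\|A\|\le1$. Such a change preserves polynomials and sums of squares. In the new coordinates, \eqref{eq:growth} holds with $\omega(t)=t$. For polynomial data, Assumption~\ref{ass:sos} holds with $m=1$ and $G(\theta)$ the transformed disturbance. Apply Theorems~\ref{thm:poly} and~\ref{thm:sos}.

(b) Fix $R\ge1$ with $\R^n\setminus\K\subseteq\B_R$, and $x_0\in\X_0$ with $\PRA(x_0)=p_*$. As before, $p_*>0$. Let $v$ be a polynomial certificate with discount factor $\gamma$. By Lemma~\ref{lem:sound}, $v\le1$. If $\gamma<1/2$, then $\epsilon\le V_\gamma(x_0)\le p_*/2$, because $\tau\ge1$. So assume $\gamma\ge1/2$. The polynomial $q=\gamma Pv-v$ is nonnegative on $\K$. All constants below are positive and independent of $v$ and $\gamma$.

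Since $A$ is not power-bounded, it has an eigenvector $\zeta$, with $A\zeta=\lambda\zeta$, such that one of the following holds:
\begin{enumerate}
\item[(i)] $|\lambda|>1$. In this case put $\zeta'=0$.
\item[(ii)] $|\lambda|=1$, and $A\zeta'=\lambda(\zeta'+\zeta)$ for some $\zeta'$.
\end{enumerate}
If $\lambda$ is real, we take these vectors and the scalars $\alpha,\beta$ below to be real. If it is not, the generalized eigenspaces of $\lambda$ and $\bar\lambda$ meet only in $0$, so taking real parts is injective on the complex span of $\zeta,\zeta'$. In either case we can scale the vectors so that $\xi=\Re\zeta$ is a unit vector, and there is a $c_0>0$ with
\begin{equation}\label{eq:c0}
|\Re(\alpha\zeta+\beta\zeta')|\ge c_0|\alpha|\quad\text{for all scalars }\alpha,\beta.
\end{equation}
Choose $T\ge2R$ with $c_0T>R+1$, and let $Z\subseteq\K$ be the set in Lemma~\ref{lem:krein}.

\emph{Step 1: $v(x_0)$ is controlled by $q$ on $\B_R$.} Let $S$ be the covariance of $\theta$. For $k\ge1$, the state $x_k$ of the unstopped system has covariance $S_k=\sum_{j<k}A^jS(A^j)^\top\succeq S$. In both cases $\|A^j\|\ge cj$; in case (ii) this follows from $A^j\zeta'=\lambda^j(\zeta'+j\zeta)$. Hence the largest eigenvalue of $S_k$, and therefore $\det S_k$, is at least a constant times $k^3$. The density of $x_k$ is thus $O(k^{-3/2})$ uniformly on $\R^n$, and the sum of these densities is bounded by a constant $M$. By telescoping,
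\[
v(x_0)=\gamma^N\E[v(x_N)]-\sum_{k<N}\gamma^k\E[q(x_k)].
\]
We have $v\le1$, $q(x_0)\ge0$, and $q\ge0$ outside $\B_R$. Letting $N\to\infty$ gives
\begin{equation}\label{eq:s1}
v(x_0)\le M\int_{\B_R}|q|\,dx.
\end{equation}

\emph{Step 2: short paths to distant states.} We claim that there is an $L$ with the following property. For every real $t$ with $|t|\ge T$, there are $1\le k\le L\sqrt{|t|}$ and points $z_0=x_0,z_1,\dots,z_k=t\xi$ such that
\begin{equation}\label{eq:path}
|z_j-Az_{j-1}|\le L\quad\text{and}\quad|z_j|>R+1\qquad(1\le j\le k).
\end{equation}

In case (i), let $k\ge1$ be the largest integer with $|t||\lambda|^{1-k}\ge T$, and put $z_j=\Re(t\lambda^{j-k}\zeta)$ for $1\le j\le k$. Then $k=O(\log|t|)$, $|z_1|\le T|\lambda||\zeta|$, and $z_{j+1}=Az_j$ for $j\ge1$. By \eqref{eq:c0}, $|z_j|\ge c_0T$.

In case (ii), let $k=\lceil\sqrt{|t|}\,\rceil$ and $t_0=T\operatorname{sign}t$. Let $H(s)=3s^2-2s^3$ on $[0,1]$ and $H(s)=1$ for $s\ge1$. For $j\ge1$, put
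\[
\alpha_j=t_0+(t-t_0)H(j/k),\qquad\beta_j=\alpha_{j+1}-\alpha_j,\qquad z_j=\Re\big(\lambda^{j-k}(\alpha_j\zeta+\beta_j\zeta')\big).
\]
Then $\alpha_k=t$ and $\beta_k=0$, so $z_k=t\xi$. Since $|\alpha_j|\ge T$, \eqref{eq:c0} gives $|z_j|\ge c_0T$. From $|t-t_0|\le k^2$ and $0\le H(s)\le3s^2$ we get $|\alpha_1|\le T+3$ and $|\beta_1|\le12$, so $z_1$ is bounded independently of $t$. Finally,
\[
z_{j+1}-Az_j=\Re\big(\lambda^{j+1-k}(\beta_{j+1}-\beta_j)\zeta'\big),
\]
and $|\beta_{j+1}-\beta_j|\le6|t-t_0|/k^2\le6$, because $H'$ is $6$-Lipschitz. This proves the claim.

\emph{Step 3: $q$ on $Z$ is controlled by $p_*-v(x_0)$.} Let $\sigma$ be the first exit time from $\K$, and define the measure
\[
\mu(D)=\sum_{k\ge0}\gamma^k\,\mathbb{P}_{x_0}(x_k\in D,\ \sigma>k)
\]
on $\K$. Telescoping up to $\sigma\wedge N$ and using the last two lines of \eqref{eq:bc}, we get
\[
v(x_0)+\E\Big[\sum_{k<\sigma\wedge N}\gamma^kq(x_k)\Big]=\E\big[\gamma^{\sigma\wedge N}v(x_{\sigma\wedge N})\big]\le p_*+\gamma^N.
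\]
Hence $\int q\,d\mu\le p_*-v(x_0)$.

Let $\varrho$ be the density of $\theta$. For $k\ge1$, the $k$-th term of $\mu$ has at $x\in\K$ the density
\[
\gamma^k\int_{\K^{k-1}}\prod_{j=1}^k\varrho(y_j-Ay_{j-1})\,dy_1\cdots dy_{k-1},\qquad y_0=x_0,\quad y_k=x.
\]
For $x=y+t\xi\in Z$, take the path from Step 2, and restrict $y_j$ to the unit ball around $z_j$ for $1\le j<k$. By \eqref{eq:path}, these balls lie in $\K$, and every argument of $\varrho$ has norm at most $L+\|A\|+1+R$. Since $\varrho$ is bounded below on compact sets and $\gamma\ge1/2$, this density is at least $c^k$ for a constant $c\in(0,1)$. As $k\le L\sqrt{|t|}$, we conclude that
\begin{equation}\label{eq:s3}
\int_Z|q(x)|\,e^{-C_1\sqrt{|\langle x,\xi\rangle|}}\,dx\le\int q\,d\mu\le p_*-v(x_0).
\end{equation}

Lemma~\ref{lem:krein} with $\Omega(t)=C_1\sqrt t$ connects \eqref{eq:s1} and \eqref{eq:s3}, and gives $v(x_0)\le C_2(p_*-v(x_0))$. Therefore
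\[
\ppoly\le\max\Big\{\frac12,\ \frac{C_2}{1+C_2}\Big\}\,p_*<p_*.\qedhere
\]
\end{proof}

\section{Examples}
The following examples are analytical, and their conclusions cover polynomials of all degrees.

\begin{example}[Double integrator]
Let $x=(y,z)$ and $f(x,\theta)=(y+z+\theta_1,\ z+\theta_2)$, with $\theta$ standard Gaussian. Let $\X_r$ be an open disc and $\X_0$ a closed disc. If the unsafe set is bounded, Theorem~\ref{thm:linear}(b) gives an interval of true thresholds that no polynomial certifies, for any discount factor. For polynomial data, the truncated program \eqref{eq:trunc} certifies every threshold below $p_*$.

Now let the safe set be the unbounded strip $\X=\{z^2<1\}$, which imposes a speed limit. Assumption~\ref{ass:sos} holds with
\[
A=I,\qquad m=\frac1{\sqrt2}\begin{pmatrix}1\\z\end{pmatrix},\qquad G(\theta)=\sqrt2\begin{pmatrix}\theta_1&1\\\theta_2&0\end{pmatrix}.
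\]
So the untruncated program \eqref{eq:sos} is complete.
\end{example}

\begin{example}[Random walk]
Let $f(x,\theta)=x+\theta$ on $\R$ with $\theta$ standard Gaussian, and let $\X=\R$, $\X_r=(-1,1)$, $\X_0=[2,3]$. By recurrence $p_*=1$, so Theorem~\ref{thm:linear}(a) gives a polynomial certificate for every $\epsilon<1$.

In contrast, the condition in Remark~\ref{rem:w} has no solution in polynomials $v,w$ that are bounded above, for any $\epsilon>0$. Indeed, a nonconstant polynomial $p$ that is bounded above has a leading term $-cx^{2k}$ with $c>0$. Then $Pp-p$ has leading term $-ck(2k-1)x^{2k-2}$, so it is negative for large $|x|$. The inequality $v\le Pv$ therefore forces $v$ to be a constant, which is at least $\epsilon$. But then $Pw-w\ge\epsilon$ on $\K$, which is impossible. Thus the two conditions shown necessary in \cite{xueong} differ in strength once they are restricted to polynomials.
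\end{example}

\begin{example}[Cubic Gaussian disturbance]\label{ex:cube}
The degree two in Remark~\ref{rem:quad} cannot be raised to three. Let $f(x,\theta)=\theta^3$ on $\R$ with $\theta$ standard Gaussian. Following Berg \cite{berg}, put
\[
D(\theta)=1-\cos\big(\tfrac{\sqrt3}2\theta^2+\tfrac\pi3\big)\ge0.
\]
Then $\E[\theta^{3k}D(\theta)]=\E[\theta^{3k}]$ for all $k\ge0$. For odd $k$ this holds by symmetry. For $k=2j$ it holds because
\[
\E\big[\theta^{6j}e^{i\sqrt3\theta^2/2}\big]=\E[\theta^{6j}]\,(1-i\sqrt3)^{-3j-1/2}
\]
is a real multiple of $e^{i\pi/6}$. So reweighting the disturbance by $D$ gives a probability law that leaves $Pv$ unchanged for every polynomial $v$.

The function $D$ has a double zero at $\theta_*=(10\pi/(3\sqrt3))^{1/2}$, and $D(0)=1/2$. For small $\ell>0$, take
\[
\X=\{\ell^6<|x|<\ell^{-3}\},\qquad\X_r=\big((\theta_*-\ell)^3,(\theta_*+\ell)^3\big),\qquad\X_0=\{1\}.
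\]
In each step, the system enters $\X_r$ with probability of order $\ell$ and leaves $\X$ with probability $O(\ell^2)$. Hence $p_*=1-O(\ell)$. Under the reweighted law, these two probabilities are $a'=O(\ell^3)$ and $b'\ge c\ell^2$ for a constant $c>0$.

For a polynomial certificate $v$, the function $Pv$ is a constant $s\ge\epsilon$, and $v\le s$ on $\K$. Computing $s$ with the reweighted law gives $s\le a'+(1-a'-b')s$. Therefore $\ppoly\le a'/(a'+b')=O(\ell)$. Even on a bounded safe set, the true probability can be arbitrarily close to one while polynomials certify only thresholds close to zero.
\end{example}

\section{Conclusion}
Under the assumptions of \cite{xueong}, uniform reach-avoid specifications have smooth, compactly supported certificates, and for polynomial data a truncated SOS program is complete. Polynomial certificates exist under a growth condition with a divergent gauge, and the divergence cannot be dropped. For nondegenerate linear Gaussian systems with a bounded nonempty target and a bounded unsafe set, they are complete exactly when the system matrix is power-bounded.

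Our proofs give no degree bounds. We also leave open the classification of linear systems that are not power-bounded when the unsafe set is unbounded or the noise is degenerate.

\begin{thebibliography}{99}
\bibitem{abate} A. Abate, M. Giacobbe, S. Ichtchenko, and D. Roy. Complete $\omega$-regular supermartingale certificates. arXiv:2605.21134, 2026.
\bibitem{berg} C. Berg. The cube of a normal distribution is indeterminate. \emph{Ann. Probab.}, 16:910--913, 1988.
\bibitem{koosis} P. Koosis. \emph{The Logarithmic Integral I}. Cambridge University Press, 1988.
\bibitem{kordabad} A. B. Kordabad, R. Majumdar, H. J. Motwani, and S. Soudjani. On certificates for almost sure reachability in stochastic systems. arXiv:2507.20194, 2025.
\bibitem{lasserre} J. B. Lasserre. The $K$-moment problem for continuous linear functionals. \emph{Trans. Amer. Math. Soc.}, 365:2489--2504, 2013.
\bibitem{majumdar} R. Majumdar, V. R. Sathiyanarayana, and S. Soudjani. Necessary and sufficient certificates for almost sure reachability. \emph{IEEE Control Systems Letters}, 2024.
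\bibitem{marshall} M. Marshall. Polynomials non-negative on a strip. \emph{Proc. Amer. Math. Soc.}, 138:1559--1567, 2010.
\bibitem{nussbaum} A. E. Nussbaum. Quasi-analytic vectors. \emph{Ark. Mat.}, 6:179--191, 1965.
\bibitem{prajna} S. Prajna, A. Jadbabaie, and G. J. Pappas. A framework for worst-case and stochastic safety verification using barrier certificates. \emph{IEEE Trans. Automat. Control}, 52:1415--1428, 2007.
\bibitem{putinar} M. Putinar. Positive polynomials on compact semi-algebraic sets. \emph{Indiana Univ. Math. J.}, 42:969--984, 1993.
\bibitem{schbook} K. Schm\"udgen. \emph{The Moment Problem}. Graduate Texts in Mathematics 277, Springer, 2017.
\bibitem{xue2026} B. Xue. Sufficient and necessary barrier-like conditions for safety and reach-avoid verification of stochastic discrete-time systems. \emph{Automatica}, 2026.
\bibitem{xuecont} B. Xue. Sufficient and necessary continuous barrier-like conditions for discrete-time stochastic reach-avoid verification. arXiv:2609.23973, 2026.
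\bibitem{xuesde} B. Xue. Sufficient and necessary smooth barrier-like conditions for continuous-time stochastic reach-avoid verification. arXiv:2609.23981, 2026.
\bibitem{xue2021} B. Xue, R. Li, N. Zhan, and M. Fr\"anzle. Reach-avoid analysis for stochastic discrete-time systems. In \emph{Proc. American Control Conference}, 2021.
\bibitem{xueong} B. Xue and C.-H. L. Ong. Converse barrier certificates for set-based stochastic reach-avoid verification. arXiv:2608.30318, 2026.
\end{thebibliography}

\end{document}
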